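# Sharp Recovery Bounds for High-Dimensional Structured Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Norm regularized quantile regression estimates a structured conditional quantile function from fewer samples than predictors. Existing non-asymptotic guarantees for general norms depend on the Gaussian width of the norm ball, possibly localized, and can be loose by a power of the dimension. We show that the width $w(\mathcal T)$ of the tangent cone at the true parameter is the correct quantity. For every norm and every sub-Gaussian design, the well-tuned estimator has error at most a constant times $\sqrt{\tau(1-\tau)}\,w(\mathcal T)/(f\sqrt n)$, where $f$ bounds the noise density from below near the $\tau$th quantile. For designs with i.i.d. entries the constant is $1+o(1)$. For Gaussian designs and every norm, we prove that this constant and the order of our sample size condition cannot be improved. We also bound the number of samples that the estimator interpolates.

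## 1 Introduction

For structured linear models fitted by least squares, the geometry of the regularizer gives sharp answers. Under Gaussian designs, sample complexity and error are determined by the width of the tangent cone, or by the distance from a Gaussian vector to a scaled subdifferential (Chandrasekaran et al., 2012; Oymak et al., 2013; Amelunxen et al., 2014; Thrampoulidis et al., 2014). Chen & Liu (2017) give order-wise versions for sub-Gaussian designs.

This paper develops such a theory for quantile regression. Suppose the $\tau$th conditional quantile of $y_i$ given $x_i\in\mathbb R^p$ is $\langle x_i,\theta^*\rangle$, and let $R$ be any norm. The estimator is

$$\hat\theta\in\operatorname*{argmin}_\theta\ \mathcal L(\theta)+\lambda R(\theta),\qquad \mathcal L(\theta)=\frac1n\sum_{i=1}^n\rho(y_i-\langle x_i,\theta\rangle),\tag{1}$$

where $\rho(z)=(\tau-\mathbb I\{z\le0\})z$. Write $\Delta=\hat\theta-\theta^*$ and $\sigma^2=\tau(1-\tau)$.

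Belloni & Chernozhukov (2011) and Kato (2011) analyzed the $l_1$ and group norms. Sivakumar & Banerjee (2017, Theorem 4.3) treated general atomic norms in the framework of Negahban et al. (2012) and Banerjee et al. (2014). With the factor $n^{-1/2}$ that appears in their corollaries, their bound for isotropic designs is

$$\|\Delta\|_2\lesssim\frac{\sigma\,\Psi(\mathcal C)\,w(\Omega_R)}{f\sqrt n}\qquad\text{for } n\gtrsim w^2(\mathcal C).\tag{2}$$

Here $\Omega_R$ is the unit ball of $R$, $\mathcal C$ is an enlarged error set, and $\Psi(\mathcal C)$ is its norm compatibility constant.

Alquier et al. (2019) covered all Lipschitz losses. Chinot et al. (2020) localized their bound, and this is the strongest non-asymptotic result for general norms known to us. Both use the sparsity equation of Lecué & Mendelson (2018). Thrampoulidis et al. (2018) obtained exact limits, but for Gaussian designs, noise independent of the design, and $n$ proportional to $p$.

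We prove the following.

1. **Error bound.** The factor $\Psi(\mathcal C)w(\Omega_R)$ in (2) can be replaced by $w(\mathcal T)$, and $w^2(\mathcal C)$ by $w^2(\mathcal T)$. For i.i.d. design entries the leading constant is one (Theorem 4.3). The noise may be heteroscedastic and have no moments.
2. **A polynomial gain.** For the $l_1/l_\infty$ norm, there are parameters at which (2) and the bound of Chinot et al. both give squared error of order at least $p/n$. We obtain $\sqrt p/n$ (Corollary 4).
3. **Optimality.** For every norm, the constant one and the order of the sample size are optimal for (1), whatever the value of $\lambda$ (Theorem 5.1).
4. **Interpolation.** The estimator interpolates $O(w^2(\mathcal T))$ samples with high probability (Theorem 3.1).

Section 2 gives the setting. Section 3 counts interpolated samples, Section 4 contains the upper bounds, and Section 5 the lower bounds. Section 6 concludes. Proofs are in the appendix.

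## 2 Background and Preliminaries

**Problem formulation:** The pairs $(x_i,y_i)$ are i.i.d., $y_i=\langle x_i,\theta^*\rangle+\omega_i$, and $\theta^*\ne0$. Let $X$ be the design matrix and $F(\cdot|x)$ the conditional distribution function of the noise. We write $\|\cdot\|$ for the Euclidean norm, $B$ for its unit ball, and $\|Z\|_{\psi_2}=\inf\{a:Ee^{Z^2/a^2}\le2\}$. Unless stated otherwise, $c,C,C_0$ are absolute constants. We assume throughout:

- **(A1)** $Ex_ix_i^\top=I$ and $\|\langle x_i,v\rangle\|_{\psi_2}\le K\|v\|$ for all $v$.
- **(A2)** $F(z|x)-\tau\ge fz$ and $\tau-F(-z|x)\ge fz$ for all $x$ and $0<z\le b$, where $f,b>0$.

Section 3 and Proposition 4.4 also use:

- **(A3)** $F(\cdot|x)$ is $\bar f$-Lipschitz for all $x$.

The design need not be centered, so it may contain an intercept. A nonsingular second moment matrix $\Sigma$ is handled by passing to $\Sigma^{-1/2}x_i$, $\Sigma^{1/2}\theta$ and $R(\Sigma^{-1/2}\cdot)$.

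If the noise density is $L$-Lipschitz and at least $f_0$ at zero, then (A2) holds with $f=(1-\epsilon)f_0$ and $b=2\epsilon f_0/L$. Sivakumar & Banerjee bound the density at zero and then use a Taylor expansion. Theorem 5.1(b) shows that some control on a neighborhood is necessary. Note that (A2) forces $fb\le\min(\tau,1-\tau)\le2\sigma^2$.

**Gaussian width:** Let $g\sim N(0,I_p)$ and $w(A)=E\sup_{v\in A}\langle g,v\rangle$. Let $\partial R$ be the subdifferential of $R$ at $\theta^*$, and $R'(v)=\max_{z\in\partial R}\langle z,v\rangle$ the directional derivative. Define

$$\mathcal T=\{v:R'(v)\le0\},\qquad \mathcal C=\{u:R(\theta^*+u)\le R(\theta^*)+\tfrac12R(u)\},\qquad \Psi(\mathcal C)=\sup_{u\in\mathcal C\setminus\{0\}}\frac{R(u)}{\|u\|}.$$

By $w(\mathcal T)$ and $w(\mathcal C)$ we mean the widths of the generated cones intersected with $B$. Then $w(\mathcal T)\le w(\mathcal C)\le\Psi(\mathcal C)w(\Omega_R)$.

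**Gaussian distance:** For $\mu\ge0$, let

$$d(\mu)=E\operatorname{dist}(g,\mu\,\partial R)=E\sup_{v\in B}\{\langle g,v\rangle-\mu R'(v)\}.\tag{3}$$

To cover approximately structured parameters we also use a version at scale $r>0$:

$$h_r(v)=\frac\mu r\big(R(\theta^*+rv)-R(\theta^*)\big),\qquad d_r(\mu)=E\sup_{v\in B}\{\langle g,v\rangle-h_r(v)\}\le d(\mu).$$

**Lemma 2.1** *The function $d$ is convex, and:*

1. *$d(a\mu)\le a\,d(\mu)$ for $a\ge1$;*
2. *$d(\mu)\ge w(\mathcal T)$ for all $\mu$, and $d(\mu^*)\le w(\mathcal T)+2$ for some $\mu^*>0$;*
3. *$d(\mu)\le\frac32\mu\Psi(\mathcal C)+1$ for $\mu\ge4w(\Omega_R)$.*

This lemma is only a tool. Comparisons like part 2 go back to Amelunxen et al. (2014) and Foygel & Mackey (2014).

**Quantile signs:** Following Belloni & Chernozhukov (2011), write $\omega_i=F^{-1}(U_i|x_i)$ with $U_i$ uniform on $(0,1)$ and independent of $x_i$. Put

$$\xi_i=\tau-\mathbb I\{U_i\le\tau\},\qquad e_i=\frac{U_i-\tau}{f},\qquad S=\frac1n\sum_i\xi_ix_i.$$

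Since $\omega_i\le z$ exactly when $U_i\le F(z|x_i)$, (A2) gives, almost surely,

$$\omega_ie_i\ge0,\qquad\text{and}\qquad|\omega_i|\le|e_i|\ \text{ whenever }|e_i|<b.\tag{4}$$

Hence $\xi_i\in\partial\rho(\omega_i)$ and $-S\in\partial\mathcal L(\theta^*)$. The variables $\xi_i,e_i$ are independent of the design even when the noise is not.

## 3 Number of Interpolated Samples

Sivakumar & Banerjee proposed the number of interpolated samples as the quantity behind the sample complexity of (1). Their Theorem 3.1 bounds its supremum over all of $\mathcal C$. That uniform statement does not hold: for the $l_1$ norm and a 1-sparse parameter, the supremum can be of order at least $n^{2/3}$ (Appendix A.3). We show that their proposal is correct for the fitted estimator.

In this section $\lambda>0$, $\hat\theta$ is the solution of (1) of least Euclidean norm, and $\nu=|\{i:y_i=\langle x_i,\hat\theta\rangle\}|$.

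**Theorem 3.1** *Assume (A3). Fix a nonempty compact $A\subset B$, $r>0$ and $t\ge1$ with $W:=w(A)+t\le\sqrt n$. With probability at least $1-Ce^{-t^2}$, if $\Delta\in rA$ then*

$$\nu\le\frac C{\sigma^2}\left(W^2+\frac{K^4n\bar f^2r^2}{\sigma^2}\right).$$

Moving a response without changing the sign of its residual does not change the fit. So the likelihood of the fit involves the noise density only at interpolated samples. Raising the density near zero multiplies this likelihood by a factor exponential in $\nu$. A likelihood ratio has mean one, and this limits $\nu$.

The factorization is the one behind the finite-sample density of Koenker & Bassett (1978). Zuyev (1999) uses a similar change of measure for stopping sets. For the $l_1$ norm, $\nu$ is related to degrees of freedom and to the selected model size (Li & Zhu, 2008; Belloni & Chernozhukov, 2011). Our argument needs no polyhedral structure.

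**Corollary 1** *Under (A3) and the conditions of Theorem 4.3(a) below, with $\mu=\mu^*$ and $D=w(\mathcal T)+2+t$, with probability at least $1-Ce^{-t^2/2}$,*

$$\nu\le CK^6\sigma^{-2}(\bar f/f)^2\,(w(\mathcal T)+t)^2.$$

## 4 Structured Quantile Regression

We first control the score $S$, then the curvature of the loss, and then combine the two.

### 4.1 Regularization Parameter

The usual analysis makes $\lambda$ dominate the dual norm of $S$. We instead compare $S$ with the actual increments of the penalty.

**Theorem 4.1** *Let $h:B\to\mathbb R$ be continuous, $t\ge1$, and $D\ge t+E\sup_{v\in B}\{\langle g,v\rangle-h(v)\}$. In each case below, with probability at least $1-Ce^{-t^2/2}$,*

$$\langle S,v\rangle\le\gamma\frac{\sigma}{\sqrt n}\,(h(v)+D)\qquad\text{for all }v\in B.\tag{5}$$

*(a) $\gamma=C_0K$ and $n\sigma^2\ge16t^2$.*

*(b) The entries of $X$ are i.i.d. and centered, $\gamma=1+\epsilon$ with $\epsilon\in(0,1)$, and $n\sigma^2\ge C_1(t^2+\log p)$. Here $C_1$ depends only on $\epsilon$ and the law of an entry. For Gaussian entries the term $\log p$ can be dropped.*

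### 4.2 Restricted Strong Convexity

With continuous noise, $\mathcal L$ is almost surely affine near $\theta^*$, so it cannot be strongly convex at every scale. We identify a range of scales at which it has the full curvature $f$. Let

$$Q(u)=\frac{d}{d\alpha}\mathcal L(\theta^*+\alpha u)\Big|_{\alpha=1^-}+\langle S,u\rangle.$$

Convexity gives $Q\ge0$. Measuring the change in slope, rather than the Taylor remainder, saves a factor of two in the final bound.

**Theorem 4.2** *Let $A\subset B$ be nonempty and compact, $t\ge1$ and $\epsilon\in(0,1/2]$. Suppose that*

$$\frac{CK^4(w(A)+t)^2}{\epsilon^5\,nf}\le r\le\frac{\epsilon b}{8K^2}.$$

*With probability at least $1-3e^{-t^2}$, we have $Q(rv)\ge(1-\epsilon)fr^2$ for all unit vectors $v\in A$.*

The proof uses a Lipschitz minorant, as do Negahban et al. (2012) and Tan et al. (2022). We apply it only to samples with $|e_i|$ of order $r$, which are selected independently of the design.

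### 4.3 Recovery Bounds

The following is our main result.

**Theorem 4.3** *Let $\mu>0$, $t\ge1$ and $D\ge d(\mu)+t$. Put*

$$\lambda=\Gamma\frac{\sigma\mu}{\sqrt n},\qquad r=\Gamma'\frac{\sigma D}{f\sqrt n},\qquad\text{and assume}\qquad n\ge C_1\frac{\sigma^2D^2}{(fb)^2}.\tag{6}$$

*In each case below, with probability at least $1-Ce^{-t^2/2}$, every solution of (1) satisfies $\|\Delta\|<r$.*

*(a) $\Gamma=2C_0K$, $\Gamma'=4C_0K$, and $C_1$ depends only on $K$.*

*(b) The entries of $X$ are i.i.d. and centered, $\epsilon\in(0,1)$, $\Gamma=1+\epsilon$, $\Gamma'=1+2\epsilon$, and $n\sigma^2\ge C_1\log p$. Here $C_1$ depends only on $\epsilon$ and the law of an entry. For Gaussian entries the condition on $\log p$ is not needed.*

*Both statements remain true if only $D\ge d_r(\mu)+t$.*

None of the constants depends on $R$, $\theta^*$, $p$ or $\tau$. When $fb\asymp\sigma^2$, the sample size condition reads $n\tau(1-\tau)\gtrsim D^2$.

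By Lemma 2.1, the choice $\mu=4w(\Omega_R)$ recovers the rate in (2). The version with $d_r$ recovers the rate of Chinot et al. (2020) under (A1)–(A2), with an additional factor $\sigma$ (Appendix A.7). The choice $\mu=\mu^*$ gives the following.

**Corollary 2** *Take $\mu=\mu^*$ and $D=w(\mathcal T)+2+t$ in Theorem 4.3. For every norm, in cases (a) and (b) respectively,*

$$\|\Delta\|\le CK\frac{\sqrt{\tau(1-\tau)}}{f}\cdot\frac{w(\mathcal T)+t}{\sqrt n},\qquad\qquad\|\Delta\|\le(1+2\epsilon)\frac{\sqrt{\tau(1-\tau)}}{f}\cdot\frac{w(\mathcal T)+2+t}{\sqrt n}.$$

For specific norms it remains to bound $d(\mu)$. These calculations are standard (Chandrasekaran et al., 2012; Foygel & Mackey, 2014).

**Corollary 3** *Theorem 4.3 applies with the values below. The number of nonzero entries is $s<p$. For block norms, $s<N$ of $N$ disjoint groups of size $l$ are active, and $\mu_G=\sqrt l+\sqrt{2\log(N/s)}$.*

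| Norm | Condition on $\theta^*$ | $\mu$ | Bound on $d^2(\mu)$ |
|---|---|---|---|
| $l_1$ | none | $\sqrt{2\log(p/s)}$ | $2s\log(ep/s)$ |
| $k$-support | $\Vert\theta^*\Vert_1\ge k\Vert\theta^*\Vert_\infty$ | $\sqrt{2k\log(p/s)}$ | $2s\log(ep/s)$ |
| $l_1/l_2$ | none | $\mu_G$ | $s(l+\mu_G^2+2)$ |
| $l_1/l_\infty$ | equal magnitudes within each group | $\sqrt l\,\mu_G$ | $s(l+\mu_G^2+2)$ |

The last row shows that the gain over earlier work is not limited to constants or logarithms.

**Corollary 4** *In the last row, let $l\ge2$ and $N=s(l+1)$, so that $p\asymp sl^2$. Then $d^2(\mu)\le Csl$, while*

$$\Psi^2(\mathcal C)w^2(\Omega_R)\ge w^2(\mathcal C)\ge sl^2/\pi.$$

*For large active entries, the squared localized width used by Chinot et al. is also at least $sl^2/\pi$.*

Take $s=1$ and fix $\tau,f,b,K$. The earlier bounds then give squared error of order at least $p/n$, which is the unregularized rate. Theorem 4.3 gives $\sqrt p/n$ once $n\gtrsim\sqrt p$.

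The best $\mu$ depends on $\theta^*$. A standard validation argument removes this dependence at an iterated logarithmic cost.

**Proposition 4.4** *Assume (A3) and $\alpha\|\cdot\|\le R\le\beta\|\cdot\|$. Let $m=\lceil\log_2(4\sqrt p\,\beta/\alpha)\rceil$. Solve (1) as in Theorem 4.3(a) for $\mu_j=2^j/\beta$, $0\le j\le m$. Select the solution with the smallest quantile loss on $n$ independent samples. For $t\ge1$, with probability at least $1-Ce^{-t^2/2}$, its error is at most*

$$r_1=\frac{CK}{f\sqrt n}\Big(\sigma\sqrt{\bar f/f}\,(w(\mathcal T)+t)+\sqrt{\log m}+t\Big),$$

*provided $r_1\le c_Kb$, where $c_K>0$ depends only on $K$.*

## 5 Optimality and Phase Transition

Fix any norm, any $\theta_0\ne0$, and $f,b$ with $q:=fb\le\sigma^2/2$. Let $x_i\sim N(0,I_p)$. For $M>0$, put

$$\theta^*=M\theta_0,\qquad\omega_i=e_i+M\operatorname{sgn}(e_i)\,\mathbb I\{|e_i|>b\}.$$

This model satisfies (A1)–(A3) with $\bar f=f$. The objects $\partial R$, $\mathcal T$ and $d$ do not depend on $M$, so neither do our upper bounds. Define

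$$\operatorname{err}(\lambda)=\liminf_{M\to\infty}\ \min\{\|\hat\theta-\theta^*\|:\hat\theta\text{ solves (1)}\},\qquad d_+(\mu)=\inf_{\mu'\ge\mu}d(\mu').$$

We always have $d_+(\mu)\ge w(\mathcal T)$, and $d_+=d$ to the right of a minimizer of $d$.

**Theorem 5.1** *For each $\epsilon\in(0,1)$ there is $C_\epsilon$ such that the following holds when $\min\{nq,w(\mathcal T)\}\ge C_\epsilon$.*

*(a) For every fixed $\mu\ge0$ and $\lambda\ge(1+\epsilon)\sigma\mu/\sqrt n$, with probability at least $1-\epsilon$,*

$$\operatorname{err}(\lambda)\ge(1-\epsilon)\frac{\sqrt{\sigma^2-q}\;d_+(\mu)}{f\sqrt n}.$$

*(b) If $n\le\sigma^2w^2(\mathcal T)/(C_\epsilon q^2)$, then for every fixed $\lambda\ge0$ we have $\operatorname{err}(\lambda)=\infty$ with probability at least $1-\epsilon$.*

Part (b) and Corollary 2 place the transition between unbounded and bounded error at $n\asymp\sigma^2w^2(\mathcal T)/(fb)^2$.

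Part (a) with $\mu=0$ covers all $\lambda\ge0$. Suppose that $w(\mathcal T)\to\infty$ and $\sigma w(\mathcal T)/\sqrt n\ll fb\ll\sigma^2$. Consider the worst case over noise laws satisfying (A2) and over the magnitude of $\theta^*$. Then the error under the best deterministic $\lambda$ is, in probability,

$$(1+o(1))\,\frac{\sqrt{\tau(1-\tau)}}{f}\cdot\frac{w(\mathcal T)}{\sqrt n}.$$

## 6 Conclusions

For every norm, the tangent cone determines the worst-case error and the sample complexity of regularized quantile regression under Gaussian designs. It also bounds the number of interpolated samples. The upper bounds extend to all sub-Gaussian designs, and keep the sharp constant when the entries are i.i.d. Our lower bounds concern the estimator (1) and are not minimax statements. We do not know whether the constant one persists under general dependence within rows.

## References

Alquier, P., Cottet, V., and Lecué, G. Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. *Ann. Statist.*, 2019.

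Amelunxen, D., Lotz, M., McCoy, M., and Tropp, J. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, 2014.

Banerjee, A., Chen, S., Fazayeli, F., and Sivakumar, V. Estimation with norm regularization. *NIPS*, 2014.

Belloni, A. and Chernozhukov, V. $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Ann. Statist.*, 2011.

Chandrasekaran, V., Recht, B., Parrilo, P., and Willsky, A. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 2012.

Chen, J. and Liu, Y. Stable recovery of structured signals from corrupted sub-Gaussian measurements. arXiv:1709.05827, 2017.

Chinot, G., Lecué, G., and Lerasle, M. Robust high dimensional learning for Lipschitz and convex losses. *JMLR*, 2020.

Foygel, R. and Mackey, L. Corrupted sensing: novel guarantees for separating structured signals. *IEEE Trans. Inf. Theory*, 2014.

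Kato, K. Group Lasso for high dimensional sparse quantile regression models. arXiv:1103.1458, 2011.

Koenker, R. and Bassett, G. Regression quantiles. *Econometrica*, 1978.

Lecué, G. and Mendelson, S. Regularization and the small-ball method I: sparse recovery. *Ann. Statist.*, 2018.

Li, Y. and Zhu, J. $L_1$-norm quantile regression. *J. Comput. Graph. Statist.*, 2008.

Liaw, C., Mehrabian, A., Plan, Y., and Vershynin, R. A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, 2017.

Mason, D. and Zhou, H. Quantile coupling inequalities and their applications. *Probab. Surveys*, 2012.

Negahban, S., Ravikumar, P., Wainwright, M., and Yu, B. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.*, 2012.

Oymak, S., Thrampoulidis, C., and Hassibi, B. The squared-error of generalized LASSO: a precise analysis. arXiv:1311.0830, 2013.

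Sivakumar, V. and Banerjee, A. High-dimensional structured quantile regression. *ICML*, 2017.

Tan, K. M., Wang, L., and Zhou, W.-X. High-dimensional quantile regression: convolution smoothing and concave regularization. *JRSS B*, 2022.

Thrampoulidis, C., Oymak, S., and Hassibi, B. Simple error bounds for regularized noisy linear inverse problems. arXiv:1401.6578, 2014.

Thrampoulidis, C., Abbasi, E., and Hassibi, B. Precise error analysis of regularized M-estimators in high dimensions. *IEEE Trans. Inf. Theory*, 2018.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Zuyev, S. Stopping sets: Gamma-type results and hitting properties. *Adv. Appl. Probab.*, 1999.

## Appendix A: Proofs

### A.1 Tools

Let $A\subset B$ be nonempty and $t\ge1$. We use four known results.

**(T1) Talagrand's comparison inequality** (Vershynin, 2018, Section 8.6). Let $(Z_v)_{v\in B}$ be a continuous process with $Z_0=0$ and $\|Z_v-Z_{v'}\|_{\psi_2}\le\kappa\|v-v'\|$. Then $\sup_A|Z_v|\le C\kappa(w(A)+t)$ with probability at least $1-2e^{-t^2}$. We check increments using $\|\sum Z_i\|_{\psi_2}^2\le C\sum\|Z_i\|^2_{\psi_2}$ for independent centered $Z_i$.

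**(T2) Matrix deviation** (Liaw et al., 2017). Under (A1), $\sup_A\|Xv\|\le\sqrt n+CK^2(w(A)+t)$ with probability at least $1-2e^{-t^2}$.

**(T3) Gaussian concentration and isoperimetry.** A 1-Lipschitz function of $g$ has variance at most one, and exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. If it is nonnegative and vanishes with probability at least $1/2$, its mean is at most $1/\sqrt{2\pi}$.

**(T4) Komlós–Major–Tusnády quantile inequality** (Mason & Zhou, 2012). Let $Y$ be $N^{-1/2}$ times a sum of $N$ i.i.d. centered variables with unit variance and a finite exponential moment. Then $Y$ can be coupled with a standard normal $G$ so that $|Y-G|\le C'(1+Y^2)/\sqrt N$ whenever $|Y|\le c'\sqrt N$. The constants depend only on the law of a summand.

### A.2 Proof of Lemma 2.1

Convexity follows from (3).

*Part 1.* We have $d(a\mu)=aE\operatorname{dist}(g/a,\mu\partial R)$. In law, $g$ equals $g/a$ plus an independent centered vector. Apply Jensen's inequality.

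*Part 2.* The closed cone $\mathcal N=\bigcup_{\mu\ge0}\mu\partial R$ is polar to $\mathcal T$. Hence $w(\mathcal T)=E\operatorname{dist}(g,\mathcal N)\le d(\mu)$.

The map $\mu\mapsto\operatorname{dist}(g,\mu\partial R)$ is convex and coercive. Let $\mu_0$ be a median of its smallest minimizer. Let $\delta_-(g)$ and $\delta_+(g)$ be its minima over $[0,\mu_0]$ and $[\mu_0,\infty)$, each minus $\operatorname{dist}(g,\mathcal N)$. Both are nonnegative and 2-Lipschitz, and each vanishes with probability at least $1/2$. By convexity in $\mu$,

$$\operatorname{dist}(g,\mu_0\partial R)=\operatorname{dist}(g,\mathcal N)+\delta_-(g)+\delta_+(g).$$

So (T3) gives $d(\mu_0)\le w(\mathcal T)+4/\sqrt{2\pi}<w(\mathcal T)+2$. If $\mu_0=0$, increase it slightly.

*Part 3.* Let $v\in B$. If $R'(v)<R(v)/2$, small multiples of $v$ lie in $\mathcal C$, so $R(v)\le\Psi(\mathcal C)$. Since $R'(v)\ge-R(v)$, in all cases $R'(v)\ge\frac12R(v)-\frac32\Psi(\mathcal C)$. Thus

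$$d(\mu)\le\tfrac32\mu\Psi(\mathcal C)+E\sup_{v\in B}\{\langle g,v\rangle-\tfrac\mu2R(v)\}.$$

The supremum vanishes when the dual norm of $g$ is at most $2w(\Omega_R)$. By Markov's inequality this has probability at least $1/2$. Apply (T3). ∎

### A.3 Proof of Theorem 3.1

*Step 1: invariance.* Condition on $X$ and write $F_i=F(\cdot|x_i)$. Regard $\hat\theta$ and $z=X\Delta$ as functions of $\omega\in\mathbb R^n$. They are Borel, being pointwise limits of the continuous solutions obtained by adding a vanishing multiple of $\|\theta\|^2$ to (1).

Suppose $\omega'-z(\omega)$ and $\omega-z(\omega)$ have the same sign pattern in $\{-1,0,1\}^n$. The objectives for $\omega$ and $\omega'$ then differ by a constant near $\hat\theta(\omega)$. By convexity, that point minimizes both, and the solution sets agree near it. A point of locally least norm in a convex set has globally least norm. Hence $\hat\theta(\omega')=\hat\theta(\omega)$.

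Let $\mathcal O_\pi$ be the set of $\omega$ with residual sign pattern $\pi$, and let $I=\{i:\pi_i=0\}$. Each $\omega\in\mathcal O_\pi$ has the same fit as $(\omega_I,k\pi_{I^c})$ for all large $k$. So on $\mathcal O_\pi$ the fit is a function $z^\pi(\omega_I)$. By invariance,

$$\mathcal O_\pi=\{\omega:\ \omega_I\in\mathcal B_\pi,\ \operatorname{sgn}(\omega_i-z_i^\pi(\omega_I))=\pi_i\text{ for }i\notin I\},$$

where $\mathcal B_\pi=\bigcup_{k\in\mathbb N}\{\omega_I:(\omega_I,k\pi_{I^c})\in\mathcal O_\pi\}$ is Borel. The sets $\mathcal O_\pi$ partition $\mathbb R^n$. For any continuous distribution functions $G_i$, Fubini's theorem therefore gives

$$\sum_\pi\int_{\mathcal B_\pi}\prod_{\pi_i=-1}G_i(z_i^\pi)\prod_{\pi_i=1}\big(1-G_i(z_i^\pi)\big)\prod_{\pi_i=0}dG_i(\omega_i)=1.\tag{7}$$

*Step 2: change of measure.* Let $H(u)=u+\frac12u(1-u)(u-\tau)$. On $[0,1]$ its derivative lies in $[\frac12,\frac32]$, and it fixes $0$ and $1$. Take $G_i=H\circ F_i$, $u_i=F_i(z_i)$ and $\delta_i=u_i-\tau$. The three ratios $H(u_i)/u_i$, $(1-H(u_i))/(1-u_i)$ and $H'(u_i)$ equal $1+a_i/2$, where

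$$a_i=\begin{cases}(1-u_i)\delta_i=(1-\tau)\delta_i-\delta_i^2,&\pi_i=-1,\\ -u_i\delta_i=-\tau\delta_i-\delta_i^2,&\pi_i=1,\\ \sigma^2+2(1-2\tau)\delta_i-3\delta_i^2,&\pi_i=0.\end{cases}$$

So (7) says that $\Lambda=\prod_i(1+a_i/2)$ has mean one under the true law. By Markov's inequality, $\log\Lambda\le t^2$ with probability at least $1-e^{-t^2}$.

*Step 3: a lower bound on $\Lambda$.* Under (A2) and (A3), $F_i(0)=\tau$ and $\xi_i=\tau-\mathbb I\{\omega_i\le0\}$.

Suppose $\pi_i\ne0$. We claim that $a_i\ge-\xi_i\delta_i-\delta_i^2$. If $\pi_i=-1$, this is an equality when $\omega_i\le0$. Otherwise $z_i>\omega_i>0$, and it follows from $\delta_i\ge0$. The case $\pi_i=1$ is symmetric. Since $|a_i|\le|\delta_i|$ and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,

$$\log(1+a_i/2)\ge-\xi_i\delta_i/2-\delta_i^2.$$

Suppose $\pi_i=0$. Then $|a_i-\sigma^2|\le5|\delta_i|$, and $a\mapsto\log(1+a/2)$ is 1-Lipschitz on $[-1,1]$. Hence

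$$\log(1+a_i/2)\ge\tfrac25\sigma^2-5|\delta_i|\ge\tfrac15\sigma^2-\xi_i\delta_i/2-40\delta_i^2/\sigma^2.$$

Summing over $i$, on the event of Step 2,

$$\tfrac15\sigma^2\nu\le t^2+\tfrac12\sum_i\xi_i\delta_i+40\sigma^{-2}\sum_i\delta_i^2.\tag{8}$$

*Step 4: the two sums.* The process $v\mapsto\sum_i\xi_i\,(F(r\langle x_i,v\rangle|x_i)-\tau)$ has independent centered summands. It satisfies (T1) with $\kappa=CK\bar fr\sqrt n$. On the events of (T1) and (T2), $\Delta\in rA$ implies

$$\sum_i\xi_i\delta_i\le CK\bar fr\sqrt n\,W,\qquad\sum_i\delta_i^2\le\bar f^2\|X\Delta\|^2\le CK^4n\bar f^2r^2.$$

Substitute these in (8) and use $2xy\le x^2+y^2$. ∎

*The supremum over $\mathcal C$.* Let $R$ be the $l_1$ norm, $p=2n$ and $\theta^*=(2,0,\dots,0)$, with independent standard Gaussian design and noise. Let $I$ index the $m=\lfloor cn^{2/3}\rfloor$ smallest values of $|\omega_i+x_{i1}|$. With probability tending to one, each of these is at most $Cm/n$. Also, the Gaussian submatrix on rows $I$ and columns $2,\dots,4m+1$ has least singular value at least $\sqrt m/2$.

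So some $v$ supported on these columns solves $\langle x_i,v\rangle=\omega_i+x_{i1}$ for $i\in I$, with $\|v\|_1\le4Cm^{3/2}/n\le1$ when $c$ is small. Then $u=v-\theta^*/2$ lies in $\mathcal C$, and $\theta^*+u$ interpolates $m$ samples. In contrast, $\Psi^2(\mathcal C)w^2(\Omega_R)=O(\log n)$.

### A.4 Proof of Theorem 4.1

The condition on $D$ implies that $h+D\ge t$ on $B$. It also implies that every nonempty level set satisfies

$$w(\{v\in B:h(v)+D\le a\})\le a-t.\tag{9}$$

*A comparison.* Let $Z$ be a random vector with $\|\langle Z,v\rangle\|_{\psi_2}\le\kappa\|v\|$. For $j\ge1$, apply (T1) to $A_j=\{h+D\le2^jt\}$ with deviation $2^jt$. With probability at least $1-e^{-t^2}$, we get $\sup_{A_j}\langle Z,v\rangle\le C\kappa2^jt$ for all $j$. The first $A_j$ containing $v$ has $2^{j-1}t\le h(v)+D$. Therefore

$$\langle Z,v\rangle\le C\kappa(h(v)+D)\qquad\text{for all }v\in B.\tag{10}$$

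*The signs.* Bernstein's inequality gives $|\sum_i\xi_i|\le2t\sigma\sqrt n$ with probability at least $1-2e^{-t^2}$. Condition on a vector $\xi$ in this event. This leaves the law of $X$ unchanged. Since $\xi_i^2=\sigma^2+(2\tau-1)\xi_i$, we have $\|\xi\|\le\sigma\sqrt n+t$. The numbers $N_\pm$ of positive and negative signs are both at least $n\sigma^2/2$.

*Case (a).* Write $nS=\sum_i\xi_i(x_i-Ex_1)+(\sum_i\xi_i)Ex_1$. Apply (10) to the first term with $\kappa=CK\|\xi\|$. Since $\|Ex_1\|\le1$, the second term contributes at most $2t\sigma\sqrt n\le2\sigma\sqrt n(h(v)+D)$.

*Case (b), Gaussian entries.* The vector $g=nS/\|\xi\|$ is standard Gaussian. By (T3), $\langle g,v\rangle\le h(v)+D$ on $B$ with probability at least $1-e^{-t^2/2}$. For large $C_1$ we also have $\|\xi\|\le(1+\epsilon/4)\sigma\sqrt n$.

*Case (b), general entries.* Write $nS/\|\xi\|=\alpha_+Y^+-\alpha_-Y^-$, where $Y^\pm=N_\pm^{-1/2}\sum_{\pm\xi_i>0}x_i$ and $\alpha_+^2+\alpha_-^2=1$. Couple the $2p$ coordinates $Y_j^\pm$ independently with standard normals $G_j^\pm$ using (T4).

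Choose $L=C_2(\sqrt{\log p}+t)$, with $C_2$ depending on $K$ and $\epsilon$, so that

$$P(|Y_j^\pm|>L)\le(\epsilon/32)^2e^{-t^2}/p.$$

For large $C_1$ we have $L\le c'\sqrt{N_\pm}$. Put $V_j^\pm=(Y_j^\pm-G_j^\pm)\mathbb I\{|Y_j^\pm|\le L\}$, $V=\alpha_+V^+-\alpha_-V^-$ and $g=\alpha_+G^+-\alpha_-G^-$. Then $nS/\|\xi\|=g+V$ with probability at least $1-e^{-t^2}$.

Since $Y_j^\pm-G_j^\pm$ is centered, Cauchy–Schwarz gives $|EV_j^\pm|\le2P(|Y_j^\pm|>L)^{1/2}$. Hence $\|EV\|\le\epsilon/8$.

Also $|V_j^\pm|\le C'(1+L|Y_j^\pm|)/\sqrt{N_\pm}$. By independence of the coordinates, (10) applies to $V-EV$ with $\kappa=CC'KL/(\sigma\sqrt n)$. For large $C_1$ we obtain $\langle V,v\rangle\le\frac\epsilon4(h(v)+D)$ on $B$. Treat $g$ and $\|\xi\|$ as in the Gaussian case, and use $(1+\epsilon/4)^2\le1+\epsilon$. ∎

### A.5 Proof of Theorem 4.2

Put $z_i=\langle x_i,u\rangle$. Each sample contributes a nonnegative amount to $nQ(u)$, because $\xi_i\in\partial\rho(\omega_i)$. Suppose $|e_i|<b$ and $z_i/e_i>1$. By (4), the residual $\omega_i-z_i$ is nonzero and has sign opposite to $e_i$. The contribution is then exactly $|z_i|$. Hence

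$$Q(u)\ge\frac1n\sum_i|z_i|\,\mathbb I\{|e_i|<b,\ z_i/e_i>1\}.$$

Let $\eta=\epsilon/4$, $L=2K^2/\eta$ and $J=\{i:|e_i|<Lr\}$. By assumption $Lr\le b$. The function

$$\chi(z,y)=\min\{|z|,\ \eta^{-1}(z\operatorname{sgn}y-|y|)_+\}$$

is $\eta^{-1}$-Lipschitz in $z$ and is at most $|z|\mathbb I\{z/y>1\}$. It equals $|z|$ when $zy>0$ and $|y|\le(1-\eta)|z|$. Thus

$$Q(rv)\ge\frac rn\sum_{i\in J}\chi(\langle x_i,v\rangle,e_i/r).$$

Given $J$, the variables $e_i/r$ for $i\in J$ are i.i.d. uniform on $(-L,L)$ and independent of $X$. For a unit vector $v$ and $z=\langle x_i,v\rangle$, we have $Ez^2=1$ and $E|z|^3\le(Ez^4)^{1/2}\le2K^2$. So

$$E\chi\ge\frac{1-\eta}{2L}E\big[|z|\min(|z|,L)\big]\ge\frac{1-\eta}{2L}\Big(1-\frac{E|z|^3}{L}\Big)\ge\frac{(1-\eta)^2}{2L}.$$

By (T1), the sum over $J$ deviates from its conditional mean by at most $CK\eta^{-1}\sqrt{|J|}\,(w(A)+t)$, uniformly on $A$.

The count $|J|$ is binomial with mean $2nfLr$. By Chernoff's inequality, $|J|\ge2(1-\eta)nfLr$ except with probability $e^{-\eta^2nfLr}\le e^{-t^2}$. The lower bound on $r$ then makes the deviation at most $\eta|J|/(2L)$. Therefore

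$$Q(rv)\ge(1-\eta)(1-3\eta)fr^2\ge(1-\epsilon)fr^2.\qquad∎$$

### A.6 Proofs of Theorem 4.3 and Corollaries 1 and 2

It suffices to assume $D\ge d_r(\mu)+t$. Let $h=h_r$. Take $\gamma=C_0K$ in case (a) and $\gamma=1+\epsilon/2$ in case (b). Since $fb\le2\sigma^2$, condition (6) implies $n\sigma^2\ge C_1D^2/4$. So Theorem 4.1 applies for large $C_1$, and we may assume (5).

Define the deterministic set

$$A=\{v\in B:h(v)\le\gamma D/(\Gamma-\gamma)\}.$$

By (9), $w(A)+t\le\Gamma D/(\Gamma-\gamma)$. Apply Theorem 4.2 to $A$ with accuracy $1-\Gamma/\Gamma'$. Its upper limit on $r$ follows from (6), and its lower limit from $n\sigma^2\ge C_1D^2/4$. So we may also assume

$$Q(rv)\ge(\Gamma/\Gamma')fr^2\qquad\text{for all unit }v\in A.\tag{11}$$

Let $\hat\theta$ be any solution. Put $v=\Delta/\max(r,\|\Delta\|)$, so that $rv$ lies on the segment from $0$ to $\Delta$. The objective at $\theta^*+\alpha rv$ is convex and nonincreasing for $\alpha\in[0,1]$. Its left derivative at $1$ is therefore at most zero. By convexity, the left derivative of the penalty there is at least

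$$\lambda\big(R(\theta^*+rv)-R(\theta^*)\big)=\Gamma\sigma r\,h(v)/\sqrt n.$$

Using (5) and then $h>-D$, we obtain

$$0\le Q(rv)\le\frac{\sigma r}{\sqrt n}\big(\gamma D-(\Gamma-\gamma)h(v)\big)<\frac{\Gamma\sigma rD}{\sqrt n}=\frac{\Gamma}{\Gamma'}fr^2.$$

The first two inequalities show that $v\in A$. The strict inequality and (11) show that $\|v\|\ne1$. Hence $\|\Delta\|<r$ and $\Delta\in rA$.

Corollary 2 now follows from Lemma 2.1. Corollary 1 follows from Theorem 3.1 with this $A$, since $w(A)+t\le2D\le\sqrt n$ in case (a). ∎

### A.7 Proofs of Corollaries 3 and 4, and comparison with the sparsity equation

*Corollary 3.* We bound the expected squared distance. For the $l_1$ norm,

$$d^2(\mu)\le s(1+\mu^2)+pE(|g_1|-\mu)_+^2\le s(1+\mu^2)+pe^{-\mu^2/2}.$$

For the $l_1/l_2$ norm, each active group contributes $l+\mu_G^2$. By Gaussian concentration, each inactive group contributes at most $2e^{-(\mu_G-\sqrt l)^2/2}=2s/N$.

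If $R\ge aR_0$ with equality at $\theta^*$, then $\partial R\supset a\,\partial R_0$. This gives the $l_1/l_\infty$ row, with $R_0$ the $l_1/l_2$ norm and $a=l^{-1/2}$.

It also gives the $k$-support row, with $R_0=\|\cdot\|_1$ and $a=k^{-1/2}$. Recall that the $k$-support unit ball is the convex hull of the $k$-sparse unit vectors. Equality holds at $\theta^*$ because $k\theta^*/\|\theta^*\|_1$ is a convex combination of $k$-sparse vectors with entries in $\{0,\pm1\}$. ∎

*The sparsity equation.* Theorem 1 of Chinot et al. (2020) gives error $r$ when some $\varrho>0$ has two properties.

- Every $u\in rB$ with $R(u)=\varrho$ satisfies $\langle z,u\rangle\ge0.8\varrho$ for a subgradient $z$ of $R$ at some point of $\theta^*+(\varrho/20)\Omega_R$.
- The localized width $W=w((\varrho/r)\Omega_R\cap B)$ satisfies $W\lesssim fr\sqrt n$. Here we insert the Bernstein constant of order $1/f$ supplied by (A2).

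For $u$ as in the first property, $R(\theta^*+u)-R(\theta^*)\ge\langle z,u\rangle-\varrho/10\ge0.7\varrho$. Put $m(v)=\max\{R(rv)/\varrho,1\}$ and $\mu=3Wr/\varrho$. Convexity and the triangle inequality give $h_r(v)\ge3W(0.7m(v)-1.7)$ on $B$.

By Markov's inequality, $\langle g,v\rangle\le2Wm(v)$ on $B$ with probability at least $1/2$. So (T3) gives $d_r(\mu)\le5.1W+1$. Our complexity therefore never exceeds theirs by more than absolute constants.

*Corollary 4.* The upper bound follows from Corollary 3. Let $a$ have one nonzero entry in each active group, of size $s^{-1/2}$ and with sign opposite to $\theta^*$. Let $a'$ have entries $\pm1/(l\sqrt s)$ on the $sl$ inactive groups and vanish elsewhere. Both are unit vectors with $R$-norm $\sqrt s$.

For small $\alpha>0$,

$$R(\theta^*+\alpha(a+a'))-R(\theta^*)=\alpha\sqrt s=\tfrac12R(\alpha(a+a')).$$

So $(a+a')/\sqrt2$ is a unit vector in the cone generated by $\mathcal C$. Maximizing over the signs of $a'$ gives $w(\mathcal C)\ge l\sqrt{s/\pi}$.

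Now suppose the active entries exceed $r\sqrt s$ in magnitude. If $\varrho\le r\sqrt s$, all points of $\theta^*+(\varrho/20)\Omega_R$ keep the active signs. Their subgradients then satisfy $\langle z,a\rangle\le0$, so $u=\varrho a/\sqrt s$ violates the first property. Hence $\varrho>r\sqrt s$. The set defining $W$ then contains every $a'$, and $W\ge l\sqrt{2s/\pi}$. ∎

### A.8 Proof of Proposition 4.4

Every $z\in\partial R$ satisfies $\alpha\le\|z\|\le\beta$. So $d$ is $\beta$-Lipschitz, and $d(\mu)\ge\alpha\mu$ by Jensen's inequality. Thus $\mu'=\max(\mu^*,1/\beta)$ satisfies $d(\mu')\le w(\mathcal T)+3$ and $\mu'\le4\sqrt p/\alpha$. Some $\mu_j$ lies in $[\mu',2\mu']$, and Lemma 2.1 gives $d(\mu_j)\le2w(\mathcal T)+6$. By Theorem 4.3, that candidate has error at most $r_0=CK\sigma(w(\mathcal T)+t)/(f\sqrt n)$.

The expected excess loss is $\mathcal E(u)=E\int_0^{\langle x,u\rangle}(F(z|x)-\tau)\,dz$. By (A3), $\mathcal E(u)\le\bar f\|u\|^2/2$. By (A2) and the third moment bound in A.5, $\mathcal E(u)\ge f\|u\|^2/4$ for $\|u\|\le b/(4K^2)$. Convexity then gives $\mathcal E(u)\ge fr_1\|u\|/4$ for $\|u\|\ge r_1$.

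Condition on the candidates, and let $\eta=CK(\sqrt{\log m}+t)/\sqrt n$. By a sub-Gaussian union bound, with probability at least $1-e^{-t^2}$, each candidate error $u$ has validation excess loss within $\eta\|u\|$ of $\mathcal E(u)$. Choose the constant in $r_1$ so that $r_1\ge\max\{16\eta/f,\ 4r_0\sqrt{\bar f/f}\}$.

Any candidate with $\|u\|\ge r_1$ then has validation excess loss at least $3fr_1^2/16$. The good candidate has at most $\bar fr_0^2/2+\eta r_0\le3fr_1^2/64$. So the former is not selected. ∎

### A.9 Proof of Theorem 5.1

*Step 1: the limiting problem.* Let $J=\{i:|e_i|\le b\}$. As $M\to\infty$, $n$ times the objective at $\theta^*+u$, minus a constant, converges pointwise to

$$\Phi(u)=G(u)+\sum_{i\in J}\rho(e_i-\langle x_i,u\rangle),\qquad G(u)=n\lambda R'(u)-\sum_{i\notin J}\xi_i\langle x_i,u\rangle.$$

By convexity the convergence is locally uniform. So if $\operatorname{err}(\lambda)<\infty$, then $\Phi$ has a minimizer of norm $\operatorname{err}(\lambda)$.

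The function $G$ is sublinear. Let $\delta=-\min_BG$ and $\varsigma^2=\sum_{i\notin J}\xi_i^2$. Given the $U_i$, $\delta$ has the law of $\varsigma\operatorname{dist}(g,(n\lambda/\varsigma)\partial R)$.

Below, $o(1)$ refers to $C_\epsilon\to\infty$ with $\epsilon$ fixed, uniformly in all other parameters. The count $|J|$ is binomial with mean $2nq$. The variable $\varsigma^2$ has mean in $[n(\sigma^2-q),n\sigma^2]$ and variance at most $n\sigma^2$. Put

$$\delta_0=\sqrt{n(\sigma^2-q)}\,d_+(\mu).$$

By Chebyshev's inequality and (T3), with probability $1-o(1)$ we have $n\lambda/\varsigma\ge\mu$ and

$$|J|=(1+o(1))\,2nq,\qquad\delta\ge(1-o(1))\,\delta_0.\tag{12}$$

Work on this event. Let $v$ be the unit vector with $G(v)=-\delta$, and put $\zeta_i=\langle x_i,v\rangle$ for $i\in J$. Condition on $J$, on $(x_i,e_i)_{i\notin J}$, and on $(x_i-\zeta_iv)_{i\in J}$. The vector $v$ depends only on the samples outside $J$. So the remaining variables $e_i\sim\mathrm{Unif}[-b,b]$ and $\zeta_i\sim N(0,1)$, for $i\in J$, are all independent.

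*Step 2: part (b).* Take $\mu=0$. For every $u$,

$$\Phi(u+v)\le\Phi(u)-\delta+\sum_{i\in J}|\zeta_i|.$$

The last sum has mean at most $|J|$, which is $o(\delta_0)$ by the assumption on $n$. With probability $1-o(1)$ the sum is less than $\delta$. Then $\Phi$ has no minimizer.

*Step 3: a necessary condition for small error.* Let $a=(1-\epsilon)\delta_0/(nf)$, which is the lower bound claimed in (a). For $y\in\mathbb R^J$, define

$$V(y)=\inf_{u\perp v}\Big\{G(av+u)+\sum_{i\in J}\rho(y_i-\langle x_i,u\rangle)\Big\}.$$

This function is fixed by our conditioning. It is convex and satisfies $V(y+y')\le V(y)+\sum_i\rho(y_i')$. If $V\equiv-\infty$, then $\Phi$ has no minimizer and we are done. Otherwise $V$ is finite, and its subgradients lie in $[\tau-1,\tau]^J$.

Let $Y=e-a\zeta$, and let $\phi$ be the subgradient of $V$ at $Y$ of least norm. Suppose $\Phi$ has a minimizer $a'v+u$ with $u\perp v$ and $a'<a$. Sublinearity gives $G(av+u)\le G(a'v+u)-(a-a')\delta$. Therefore

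$$V(Y)+(a-a')\langle\phi,\zeta\rangle\le V(e-a'\zeta)\le\min\Phi-(a-a')\delta\le V(Y)-(a-a')\delta.$$

Hence $\operatorname{err}(\lambda)<a$ implies $-\langle\phi,\zeta\rangle\ge\delta$.

*Step 4: this event is unlikely.* Let $m_i=E[\zeta_i|Y_i]$. Since $\phi_i\in[\tau-1,\tau]$,

$$-\langle\phi,\zeta\rangle\le\sum_{i\in J}\phi_i(m_i-\zeta_i)+\sum_{i\in J}\rho(-m_i).$$

The vector $\phi$ is a function of $Y$. So the first sum has mean zero and variance at most $|J|$. The second has i.i.d. terms and variance at most $|J|$.

Let $\varphi$ be the standard normal density. Since $Em_i=0$,

$$E\rho(-m_i)=\tfrac12E|m_i|=\frac1{4b}\int\Big|\varphi\Big(\frac{b+y}a\Big)-\varphi\Big(\frac{b-y}a\Big)\Big|\,dy\le\frac a{2b}.$$

Thus $-\langle\phi,\zeta\rangle\le|J|a/(2b)+Z$, where $EZ^2\le4|J|$. By (12), $|J|a/(2b)=(1+o(1))(1-\epsilon)\delta_0$, so $\delta-|J|a/(2b)\ge\epsilon\delta_0/2$. Also $|J|/\delta_0^2\le C/w^2(\mathcal T)=o(1)$. Chebyshev's inequality gives $P(-\langle\phi,\zeta\rangle\ge\delta)=o(1)$, which proves (a). ∎
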